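# Competitive Field-of-View Caching for Cellular VR: How Viewport Shape Determines the Number of Fetches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) can serve a virtual reality (VR) user locally only if it holds every tile of the requested field of view (FoV). This paper asks how many more server fetches an online BS needs than a BS that knows all future requests. Let a tile cover a fraction $\chi$ of an FoV, let the clairvoyant cache hold $C$ FoVs, and let the online cache be $1+\varepsilon$ times larger. For convex FoVs and small $\varepsilon$ above a constant multiple of $\sqrt\chi$, the optimal competitive ratio is shown to be $\Theta(C/w(\varepsilon))$, where $w(\varepsilon)$ is the length of the shortest chord at depth $\varepsilon$ in an FoV. The ratio is therefore $\Theta(C/\varepsilon)$ for square FoVs and $\Theta(C/\sqrt\varepsilon)$ for round ones, however fine the tiles are. For $\varepsilon$ below a smaller multiple of $\sqrt\chi$, it is $\Theta(C/\sqrt\chi)$ for both shapes. One deterministic algorithm attains all of these bounds, and randomization does not improve their order. For round FoVs, prefetching a uniform margin is shown to be polynomially worse.

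## I. Introduction

### A. Overview

Tile-based VR systems cut a panorama into a grid and deliver only the tiles that a user can see. Tharakan et al. [1] study how BSs should cache these tiles when requests are non-stationary. Their delay model charges an extra server delay for uncached content, and their experiments vary the ratio $\chi$ of tile size to FoV size.

One missing tile is enough to send the BS to the server, so the number of such trips is a natural cost. Fine tiles appear to make this cost unmanageable, since each request could bring just one new tile. However, an FoV is a convex region and not an arbitrary set of tiles. This paper determines how much that geometry is worth.

### B. Related Work

Competitive analysis of caching goes back to [2], [3], whose division of the input into phases is reused here. The closest work is the file-bundle model of Qin and Etesami [4], in which a request for $l$ files costs one miss unless all of them are cached. With cache size $k$, they show that the least recently used (LRU) policy is $k$-competitive and that no deterministic policy beats $k-l+1$. With a $1+\varepsilon$ times larger cache, they obtain the randomized ratio $O(l\log(1/\varepsilon))$ and a nearly matching lower bound. For FoV requests, these guarantees read $C/\chi$ and $O(\chi^{-1}\log(1/\varepsilon))$. Neither the policy nor the benchmark prefetches in [4], whereas both may do so here. Other structured models treat disjoint blocks [5] or dependencies between items [6].

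VR systems commonly guard against head motion by sending a rectangle larger than the viewport [7], or by storing the neighbors of popular tiles [8]. In learning theory, Srinivas [9] trades the length of an online prediction interval against its number of mistakes. That algorithm is one-dimensional and enlarges the interval by a factor above three.

The geometric tools below adapt three classical ideas: approximating a shape by its extreme members in a few directions [10], [11], the wet part of a convex body [12], and the at most quadratic growth of moduli of smoothness [13]. The versions needed are proved here.

Two questions remain. (i) Can a little spare storage make the competitive ratio independent of the tile size? (ii) Which tiles should fill that storage, and does the shape of the FoV matter? We are not aware of earlier work on either.

### C. Contributions and Organization

- A deterministic algorithm is proposed that stores every FoV that is cheap to complete. Its ratio is always $O(C/\sqrt\chi)$, and it is $O(C/w(\varepsilon))$ once $\varepsilon$ exceeds a constant multiple of $\sqrt\chi$. Users may have different FoV shapes and may rotate them.
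- Matching lower bounds are proved for randomized policies, even when the request distribution is known. Up to constant factors, discs are the best FoVs and squares are among the worst.
- Round FoVs are shown to have a sharp transition. A constant-factor increase in spare storage lowers the ratio from $\Theta(C\chi^{-1/2})$ to $\Theta(C\chi^{-1/4})$.
- Uniform margins are shown to suffer $\Omega(\varepsilon^{-3/4})$ misses on an input where the proposed algorithm has $O(\varepsilon^{-1/2})$.

Section II gives the model, and Section III introduces the geometric quantities. Section IV presents the algorithm and its guarantees, Section V treats baselines, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

Consider one BS serving any number of users. The projected panorama is modeled as the plane, and the tiles are the open squares of a grid of side $h\le 1/20$. An FoV has unit area, so the tile size ratio of [1] is $\chi=h^2$. Let $[X]$ be the set of tiles meeting $X$, identified with their union, and let $|X|$ denote area. The closed disc with center $z$ and radius $r$ is $B(z,r)$.

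The possible FoVs form a nonempty family $\mathcal V$ of compact convex sets of area one, closed under translation. Each $V\in\mathcal V$ has a viewpoint $z_V$ with
$$B(z_V,1/4)\subseteq V\subseteq B(z_V,2).$$
If a convex set $X$ contains $B(o,r)$, then
$$[X]\subseteq X+B(0,2h)\subseteq o+(1+2h/r)(X-o). \tag{1}$$
In particular, every *request* $[V]$ has area between $1$ and $(1+8h)^2\le2$.

The cache starts empty, $H_0=\emptyset$. In slot $t$, a user asks for $V_t\in\mathcal V$, and the BS then chooses a set of tiles $H_t\supseteq[V_t]$. It pays one *fetch* if $H_t\ne H_{t-1}$. Thus every *miss*, meaning $[V_t]\not\subseteq H_{t-1}$, costs a fetch, and a fetch may bring unrequested tiles. An online policy knows only the requests so far and must keep $|H_t|\le(1+\varepsilon)C$. The benchmark $\mathrm{OPT}$ is the least cost achievable with the whole sequence known and $|H_t|\le C$. Throughout, $C\ge2$ and $0\le\varepsilon\le1/4$.

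**Definition 1 (Competitive ratio).** A possibly randomized policy is $\kappa$-competitive if, on every fixed sequence, its expected cost is at most $\kappa\,\mathrm{OPT}$ plus a constant independent of the sequence. The infimum of $\kappa$ over online policies is denoted by $\mathcal R$.

The benchmark also covers comparators that tolerate misses. If some sequence of caches of area $C$ has $S$ changes and $M$ misses, then $\mathrm{OPT}\le1+S+2M$.

Implied constants and the letter $c$ denote absolute constants.

## III. Chord Profile and Completion Sets

For a unit vector $u$, the *depth* of $x\in V$ is $\max_{y\in V}\langle u,y-x\rangle$. Let $\ell_{V,u}(s)$ be the length of the chord formed by the points of depth $s$.

**Definition 2 (Chord profile).** For $0<\delta\le1/4$,
$$w(\delta):=\inf_{V\in\mathcal V,\ \|u\|=1}\ell_{V,u}(\delta).$$

The profile measures the sharpest corner of any FoV in use. It is $\Theta(\delta)$ for squares and $\Theta(\sqrt\delta)$ for discs. Each $\ell_{V,u}$ is concave and nonnegative. The chord through $z_V$ has length at least $1/2$ and depth in $[1/4,2]$. Hence
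$$\delta/4\le w(\delta)\le4,\qquad w(\lambda\delta)\ge\lambda w(\delta)\quad(0<\lambda\le1). \tag{2}$$

**Definition 3 (Completion set).** For a finite set of tiles $U$ and $0<v\le1/2$,
$$W_v(U):=U\cup\bigcup\big\{[V]:\ V\in\mathcal V,\ |[V]\setminus U|\le v\big\}.$$

A BS holding $W_v(U)$ misses only on requests that add more than $v$ to the area of $U$. The next lemma bounds the storage needed for this protection. It assumes no regularity of $U$.

**Lemma 1.** There is an absolute constant $c_0\ge1$ such that, for every $0<\delta\le1/4$:

(a) $w(\delta)\le c_0\sqrt\delta$.

(b) If $|U|\le C$, $0<v\le1/2$ and $D:=\delta/w(\delta)^2$, then
$$|W_v(U)\setminus U|\le c_0C\big(\delta+h+D^{1/3}v^{2/3}\big).$$

*Proof:* See Appendix A. ∎

## IV. Theoretical Guarantees & Proposed Algorithm

Set $c_1:=\max\{4c_0,20\}$ and $c_2:=1/400$.

**Theorem 1 (Upper bound).** On every request sequence, Algorithm 1 makes $O(C/\sqrt\chi)\cdot\mathrm{OPT}$ fetches. If $\varepsilon\ge c_1\sqrt\chi$, it makes $O(C/w(\varepsilon))\cdot\mathrm{OPT}$ fetches.

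*Proof:* See Appendix B. ∎

### A. Algorithm

The BS records the union $U$ of the requests missed in the current phase. It stores $W_v(U)$ and halves $v$ whenever this set does not fit.

**Algorithm 1: Completion caching**

1. Initialize $U\gets\emptyset$, $H\gets\emptyset$ and $v\gets1/2$.
2. In slot $t$, serve the request locally if $[V_t]\subseteq H$. Otherwise:
   - If $|U\cup[V_t]|>C$, open a new phase by setting $U\gets\emptyset$ and $v\gets1/2$.
   - Set $U\gets U\cup[V_t]$.
   - While $|W_v(U)|>(1+\varepsilon)C$, set $v\gets v/2$.
   - Set $H\gets W_v(U)$.

The loop terminates because $W_v(U)=U$ for $v<h^2$. In a finite frame, $W_v(U)$ is computed in one pass over the distinct requests. The profile $w$ is never evaluated.

### B. Communication Cost

Although the model permits large fetches, Algorithm 1 downloads only $O(1)$ FoVs of content per miss. Within a phase, $v$ never increases, so a request that newly qualifies for $W_v(U)$ must share a tile with $[V_t]$. The same holds when a phase opens, since then $U=[V_t]$. All downloaded tiles therefore lie within a constant distance of the current viewpoint.

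### C. Optimality

**Theorem 2 (Lower bounds).** There is an absolute constant $\varepsilon_0>0$ such that:

(i) If $c_1\sqrt\chi\le\varepsilon\le\varepsilon_0$, then $\mathcal R=\Omega(C/w(\varepsilon))$.

(ii) Suppose that $x_1+x_2$ has a unique maximizer over some $V\in\mathcal V$. If $C\ge3$, $\varepsilon\le c_2\sqrt\chi$, and $\chi$ is small enough in terms of $V$, then $\mathcal R=\Omega(C/\sqrt\chi)$.

*Proof:* See Appendix C. ∎

The condition in (ii) holds for axis-parallel rectangles and for all strictly convex FoVs. Both bounds use a request distribution that the policy may know. Learning request statistics, locally or from other BSs, therefore cannot circumvent them.

**Corollary 1.** For every family $\mathcal V$ and $c_1\sqrt\chi\le\varepsilon\le\varepsilon_0$,
$$\mathcal R=\Theta\!\left(\frac{C}{w(\varepsilon)}\right).$$
For $C\ge3$ and small $\chi$, the ratios for squares and discs are as follows.

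| FoV | $\varepsilon\le c_2\sqrt\chi$ | $c_1\sqrt\chi\le\varepsilon\le\varepsilon_0$ |
|---|---|---|
| Axis-parallel square | $\Theta(C/\sqrt\chi)$ | $\Theta(C/\varepsilon)$ |
| Disc | $\Theta(C/\sqrt\chi)$ | $\Theta(C/\sqrt\varepsilon)$ |

*Proof:* Combine Theorems 1 and 2. ∎

By (2) and Lemma 1(a), every family lies between the two entries of the last column. Since $\mathcal R$ is nonincreasing in $\varepsilon$, the square has ratio $\Theta(C/\max\{\varepsilon,\sqrt\chi\})$ for all $\varepsilon\le\varepsilon_0$. For the disc, the ratio falls from order $C\chi^{-1/2}$ to order $C\chi^{-1/4}$ as $\varepsilon$ grows from $c_2\sqrt\chi$ to $c_1\sqrt\chi$.

## V. Comparison with Baseline Policies

Both prefetching and geometry are needed for Theorem 1. Move a square FoV in raster order, one tile at a time, through a fresh square region of area $C$. Each of the $\Omega(C/\chi)$ positions contains a tile never requested before, while the benchmark pays once per region. Hence any policy that never prefetches, such as LRU, has ratio $\Omega(C/\chi)$. For unstructured bundles, prefetching does not help, because each request can consist of fixed files and one random new file.

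The natural way to use the geometry is a *uniform-margin rule*. Before each slot, such a rule holds $[U+B(0,\mu)]$, where $U$ is the set of all tiles requested so far. It may choose any radius $\mu\ge0$ that fits in the cache, and may change it free of charge.

**Proposition 1.** Let the FoV be a disc, $C=5$, and $\varepsilon\ge c_1\sqrt\chi$ sufficiently small. There is a sequence with $\mathrm{OPT}=1$ on which every uniform-margin rule has $\Omega(\varepsilon^{-3/4})$ misses, while Algorithm 1 has $O(\varepsilon^{-1/2})$.

*Proof:* See Appendix D. ∎

The sequence slowly closes a small hole in the requested region. A uniform margin spends its storage along the long outer boundary and protects only a thin rim of the hole.

## VI. Conclusion

With enough spare storage, the competitive ratio of FoV caching is set by the sharpest corner of the viewport and does not depend on the tile size. Storing the FoVs that are cheapest to complete is optimal up to a constant factor. These are worst-case results for a flat frame, and the constants have not been optimized. Spherical distortion, the transition window for discs, and performance on head-tracking data are left open.

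## Appendix A: Proof of Lemma 1

Fix $0<\delta\le1/4$ and write $w=w(\delta)$. If $\|o-z_V\|\le1/8$, then $B(o,1/8)\subseteq V\subseteq B(o,3)$. Take such a point $o$ as the origin. Let $r_V(\theta)$ be the distance to $\partial V$ in the direction $e_\theta=(\cos\theta,\sin\theta)$.

**Lemma 2.** For all $\theta$ and $0<t\le\pi/4$,
$$\frac{r_V(\theta+t)^2+r_V(\theta-t)^2}{2}\ \ge\ \frac{r_V(\theta)^2}{\cos^2t}-c\,\delta\Big(1+\frac{t^2}{w^2}\Big). \tag{3}$$

*Proof:* A segment of length less than $w$ joining two points of $\partial V$ lies within distance $\delta$ of a supporting line. Indeed, it either lies in $\partial V$ or is a full chord. By concavity, a chord at distance at least $\delta$ from both parallel supporting lines has length at least $w$.

Let $N(x)=\min\{\lambda\ge0:x\in\lambda V\}$. This function is $8$-Lipschitz and satisfies $\|x\|/3\le N(x)\le8\|x\|$. The identity
$$\frac{x}{N(x)}-\frac{x'}{N(x')}=\frac{x-x'}{N(x)}+\frac{x'}{N(x')}\cdot\frac{N(x')-N(x)}{N(x)}$$
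shows that $x\mapsto x/N(x)$ is $75$-Lipschitz on $\{\|x\|\ge1\}$.

For $|s|\le1$, put $x_s=e_\theta+se_{\theta+\pi/2}$ and $g(s)=N(x_s)\le12$. Suppose that $0<y<w/150$ and $s\pm y\in[-1,1]$. The boundary points $x_{s\pm y}/g(s\pm y)$ are less than $w$ apart. The segment between them contains
$$p=\frac{2x_s}{g(s+y)+g(s-y)}.$$
By convexity, $V$ contains the disc of radius $(1-N(p))/8$ about $p$. Hence $1-N(p)\le8\delta$, and
$$g(s+y)+g(s-y)-2g(s)=(1-N(p))\big(g(s+y)+g(s-y)\big)\le192\,\delta .$$
Take $m=\lfloor150\tan t/w\rfloor+1$ and $y=(\tan t)/m$. Summing this inequality at $s=jy$, for $|j|<m$, with weights $m-|j|$ gives
$$g(\tan t)+g(-\tan t)-2g(0)\le192\,m^2\delta .$$
Here $g(0)^{-1}=r_V(\theta)\le3$ and $g(\pm\tan t)^{-1}=r_V(\theta\pm t)\cos t$. The tangent-line inequality for $a\mapsto a^{-2}$ at $g(0)$ yields
$$\cos^2t\cdot\frac{r_V(\theta+t)^2+r_V(\theta-t)^2}{2}\ge r_V(\theta)^2-27\cdot192\,m^2\delta .$$
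Dividing by $\cos^2t\ge1/2$ proves (3). ∎

*Proof of (a).* Set $t=\pi/4$ in (3) and integrate over $\theta$. Since $\int r_V^2\,d\theta=2$, we get $2\ge4-2\pi c\,\delta(1+w^{-2})$. As $w\le4$, it follows that $D=\delta/w^2=\Omega(1)$. ∎

**Lemma 3.** Let $Y$ be the union of finitely many FoVs with viewpoints in $B(o,1/8)$. For each integer $n\ge4$, there are members $V_1,\dots,V_n$ of this collection, possibly repeated, with
$$\Big|[Y]\setminus\bigcup_j[V_j]\Big|=O(\delta+D/n^2+h).$$

*Proof:* The set $Y$ is star-shaped about $o$, with radial function $r=\max_V r_V$. Put $\theta_j=\theta_0+2\pi j/n$. By averaging over $\theta_0$, we can choose it so that
$$\frac\pi n\sum_{j=1}^n r(\theta_j)^2\ge\frac12\int_0^{2\pi}r^2\,d\theta=|Y|.$$
Let $V_j$ attain the maximum at $\theta_j$. By (3), its area in the sector $|\theta-\theta_j|\le\pi/n$ is
$$\int_0^{\pi/n}\frac{r_{V_j}(\theta_j+t)^2+r_{V_j}(\theta_j-t)^2}{2}\,dt\ \ge\ \frac\pi n\Big(r(\theta_j)^2-O(\delta+D/n^2)\Big).$$
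Summing over the sectors gives $|\bigcup_jV_j|\ge|Y|-O(\delta+D/n^2)$. Applying (1) to each member, with the common center $o$, gives $|[Y]|\le(1+16h)^2|Y|=|Y|+O(h)$. Subtracting proves the claim. ∎

*Proof of (b).* Call $V$ *cheap* if $|[V]\setminus U|\le v$. A cheap FoV satisfies $|V\cap U|\ge1/2$. Partition the plane into square cells of side $1/8$. If a cell with center $o$ contains the viewpoint of a cheap FoV, then $|U\cap B(o,3)|\ge1/2$. These discs have bounded overlap, so there are $O(C)$ such cells.

In each cell, the cheap FoVs generate finitely many distinct requests. Choose one FoV per request and apply Lemma 3. Each of the $n$ selected requests has area at most $v$ outside $U$. The cell therefore contributes at most
$$nv+O(\delta+D/n^2+h)$$
to $|W_v(U)\setminus U|$. Take $n=3+\lceil(D/v)^{1/3}\rceil$, which is $\Theta((D/v)^{1/3})$ by (a), and sum over the cells. ∎

## Appendix B: Proof of Theorem 1

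Let the phases open in slots $1=t_1<t_2<\dots<t_P$. The requests in slots $t_i,\dots,t_{i+1}$ together have area above $C$. The benchmark therefore pays in each interval $(t_i,t_{i+1}]$, and also in slot 1. Thus $\mathrm{OPT}\ge P$, and it suffices to bound the misses in one phase.

Apart from the opening miss, let $m_v$ count the misses of the phase that arrive while the threshold equals $v$. Each adds more than $v$ to $|U|$, which never exceeds $C$. In particular, $m_{1/2}\le2C$.

Suppose that a threshold $v\le1/4$ is reached, and let $U$ be the recorded set when $2v$ is halved. Then $|W_{2v}(U)|>(1+\varepsilon)C$ and $v\,m_v\le C-|U|$. By Lemma 1(b), for every $0<\delta\le1/4$,
$$v\,m_v+\varepsilon C<|W_{2v}(U)\setminus U|\le c_0C\big(\delta+h+2D^{1/3}v^{2/3}\big). \tag{4}$$

*Arbitrary $\varepsilon$.* A threshold below $h^2$ is never halved, so $v\ge h^2/2$. Take $\delta=\sqrt v/4$. By (2), $D\le64/\sqrt v$, so the right side of (4) is $O(C\sqrt v)$. Hence $m_v=O(C/\sqrt v)$. Summing over the powers of two $v\ge h^2/2$ gives $O(C/h)$.

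*The case $\varepsilon\ge c_1h$.* Take $\delta=\varepsilon/(4c_0)$. Then $c_0(\delta+h)\le\varepsilon/2$, and (4) becomes
$$v\,m_v+\varepsilon C/2<2c_0C\,D^{1/3}v^{2/3}.$$
Dropping the first term gives $v>\delta\,w(\delta)$. Dropping the second gives $m_v<2c_0C(D/v)^{1/3}$. Summing the geometric series,
$$\sum_{v\le1/4}m_v=O\!\left(C\Big(\frac{D}{\delta\,w(\delta)}\Big)^{1/3}\right)=O\!\left(\frac C{w(\delta)}\right)=O\!\left(\frac C{w(\varepsilon)}\right),$$
where the last step uses (2).

In both cases, the remaining $1+2C$ misses are absorbed in the bound. ∎

## Appendix C: Proof of Theorem 2

The first lemma is an averaging argument in the style of Yao [14].

**Lemma 4.** Let $A$ be a finite union of requests, let $V_1,\dots,V_n\in\mathcal V$, and let $q\ge1$ be an integer. Suppose that:

(a) $|A|+q\max_j|[V_j]\setminus A|\le C$.

(b) No set of tiles of area at most $(1+\varepsilon)C$ contains $A$ and more than $n/2$ of the $[V_j]$.

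Then $\mathcal R\ge q/2$.

*Proof:* In each round, issue a fixed list of requests with union $A$, followed by $V_J$ for an independent uniform index $J$. A policy pays nothing in a round only if its cache at the start of the round contains $A$ and $[V_J]$. By (b), this has probability at most $1/2$. Over $Mq$ rounds, its expected cost is thus at least $Mq/2$. By (a), one offline cache serves any $q$ rounds, so $\mathrm{OPT}\le M$. Let $M\to\infty$. ∎

Fix $V\in\mathcal V$, orthogonal unit vectors $u,e$, and $0<\delta\le1/4$. Translate $V$ so that the origin, taken to be a grid vertex, is a point of depth zero. Let $-b$ be the point of depth $\delta$ on the segment $[0,z_V]$. Define
$$\ell=\ell_{V,u}(\delta),\qquad E=(V+b)\cap\{x:\langle u,x\rangle\ge0\},\qquad S_L=V+[0,L]e .$$
The strip $S_L$ has area $1+L\omega$, where $\omega\in[1/2,4]$ is the width of $V$ in direction $u$. The set $[S_L]$ is a finite union of requests. The cap $E$ contains the origin.

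**Lemma 5.** $V+b\subseteq E\cup\big(V+[-\ell,\ell]e\big)$.

*Proof:* If $x\in V$ has depth at most $\delta$, then $x+b\in E$. Otherwise, let $x'$ be the point of depth $\delta$ on $[0,x]$. Then $x-x'\in[0,x]\subseteq V$. Both $x'$ and $-b$ lie on the chord of depth $\delta$, so $x'+b\in[-\ell,\ell]e$. Finally, $x+b=(x-x')+(x'+b)$. ∎

### Proof of part (i)

Put $\delta=1200\varepsilon$, and choose $V,u$ with $\ell\le2w(\delta)$. By Lemma 1(a), a small absolute $\varepsilon_0$ ensures that $\delta\le1/4$ and $\ell\le1/1200$.

Choose $L$ with $|S_L|=(1-2\varepsilon)C$, so that $L\ge C/12$. Let $A=[S_L]$. By (1) and $\varepsilon\ge20h$,
$$(1-2\varepsilon)C\le|A|\le(1-\varepsilon)C .$$
Let $V_j=V+b+j\ell e$ for $1\le j\le n$, where $n=\lfloor L/\ell\rfloor-1\ge L/(2\ell)$. Lemma 5 gives $V_j\subseteq S_L\cup(E+j\ell e)$.

The chord through $z_V$ is longer than $\ell$ and has depth at least $\delta$. By concavity, all chords of $E$ parallel to $e$ have length at most $\ell$. Thus $|E|\le\delta\ell$, and the caps $E+j\ell e$ have disjoint interiors.

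The cap $E$ contains $b+(\delta/4)V$, and hence a disc of radius $\delta/16$. By (1),
$$|[V_j]\setminus A|\le(1+32h/\delta)^2\,\delta\ell\le2\delta\ell .$$
So condition (a) holds with $q=\lfloor C/(2400\,\ell)\rfloor\ge1$.

Each cap contains a triangle of base $\ell$ and height $\delta$. The part of this triangle above height $\delta/2$ has area $\delta\ell/8$. It avoids $A$, because $\delta/2>2h$. A cache containing $A$ and more than $n/2$ of the $[V_j]$ therefore has area at least
$$(1-2\varepsilon)C+\frac{L}{4\ell}\cdot\frac{\delta\ell}{8}\ \ge\ (1-2\varepsilon)C+\frac{C\delta}{384}\ >\ (1+\varepsilon)C .$$
This is condition (b). By (2), $\ell\le2400\,w(\varepsilon)$, so Lemma 4 gives $\mathcal R=\Omega(C/w(\varepsilon))$. ∎

### Proof of part (ii)

Take $u=(1,1)/\sqrt2$ and $V$ as in the statement. Since the point of depth zero is unique, $\operatorname{diam}E\to0$ as $\delta\to0$. Let $\Lambda_k$ be the line $x_1+x_2=kh$. Write $Q_y$ for the tile with lower-left corner $y$, and say that it has *index* $k$ if $y\in\Lambda_k$. For a segment $I\subset\Lambda_k$, all tiles of $[V+I]$ have index below $k$. Throughout, $h$ is sufficiently small.

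*Step 1: Adding one tile.* Let $y$ be a grid vertex interior to $I$. We claim that, for sufficiently small $\delta$,
$$Q_y\subseteq[V+y+\delta u]\subseteq[V+I]\cup Q_y. \tag{5}$$
The first inclusion holds because $y+\delta u\in Q_y$. The vector $b-\delta u$ is parallel to $e$ and tends to zero with $\delta$. By Lemma 5, $V+y+\delta u$ therefore lies in the union of $V+I$ and an arbitrarily small cap near $y$, on or above $\Lambda_k$. This cap can meet only $Q_y$ and the two tiles at $y$ crossed by $\Lambda_k$. Those two meet $I\subseteq V+I$, which proves (5).

*Step 2: A set of adjustable area.* Now take $\delta=h/\sqrt2$, so that $\Lambda_k+b=\Lambda_{k+1}$. Put $\eta=\operatorname{diam}E+2h$, which exceeds $\ell$ and tends to zero with $h$. Start with a segment $I_0\subset\Lambda_0$ of length $1/8$. Obtain $I_k'$ by shortening $I_k$ by $\eta$ at each end, and set $I_{k+1}=I_k'+b$. By Lemma 5,
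$$V+I_{k+1}\subseteq(V+I_k)\cup(E+I_k').$$
A tile meeting $E+I_k'$ has index $k-1$ or $k$, and its closure lies at distance less than $\eta$ from $I_k'$. In the first case, its center lies on $I_k$, so it belongs to $[V+I_k]$. In the second case, it is $Q_y$ for a vertex $y$ interior to $I_k$.

Starting from $G=[V+I_0]$, add one at a time the tiles $Q_y$ for the vertices interior to $I_0$, then those for $I_1$, and so on. When $I_k$ is finished, the set contains $[V+I_{k+1}]$. By (5), every intermediate set is therefore a union of requests.

For small $h$, the first 800 segments have length at least $1/16$, and each supplies at least $1/(25h)$ new tiles. Thus $G$ can be enlarged by any number of tiles up to $32/h$. Also, $|G|\le1.6$ by (1).

*Step 3: The instance.* Place $G$ and its enlargements far from the half-strip $V+[0,\infty)e$. Increasing $L$ by $h$ raises $|[S_L]|$ by at most $(1+12h)^2-1\le32h$, because the new tiles avoid $V+Le$ and lie within $3h$ of it.

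Let $T=C-Ch/400$, and let $L$ be the largest multiple of $h$ with $|G|+|[S_L]|\le T$. By Step 2, we can enlarge $G$ so that its union $A$ with $[S_L]$ satisfies
$$T-h^2<|A|\le T.$$
From $(1+8h)^2(1+4L)\ge T-1.6-32h$ and $C\ge3$, we obtain $L\ge C/40$. The segment $[0,L]e$ therefore has $n\ge C/(60h)$ interior grid vertices. By (5), each gives a request that adds exactly one tile to $A$, and these tiles are distinct.

Condition (a) holds with $q=\lfloor C/(400h)\rfloor$. Condition (b) holds because
$$|A|+\frac{nh^2}{2}>C-\frac{Ch}{400}-h^2+\frac{Ch}{120}\ge C+\frac{Ch}{400}\ge(1+\varepsilon)C .$$
Lemma 4 gives $\mathcal R=\Omega(C/h)$. ∎

## Appendix D: Proof of Proposition 1

Let $a=\pi^{-1/2}$ be the FoV radius, let $s=\sqrt\varepsilon$, and define $R$ by $\pi R^2=5(1-\varepsilon)$. For small $\varepsilon$ we have $R\ge s+2a$, so the annulus $\{s\le\|x\|\le R\}$ is a union of FoVs. First request finitely many of them, enough to include every tile meeting the annulus.

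From then on, any feasible margin satisfies $\pi(R+\mu)^2-\pi s^2\le5(1+\varepsilon)$, which forces $\mu\le2\varepsilon$. The cache thus lies within distance $\mu+4h<3\varepsilon$ of the FoVs already requested.

Next take the radii $\rho=s-4\varepsilon j$ for $j=1,\dots,\lfloor s/(8\varepsilon)\rfloor$, in this order. All are at least $s/2$. For each radius, request the discs centered at $(\rho+a)e_\theta$ for $m=\lfloor\varepsilon^{-1/4}\rfloor$ equally spaced angles $\theta$.

Such a disc contains $\rho e_\theta$ and lies in the half-plane $\langle x,e_\theta\rangle\ge\rho$. The point $\rho e_\theta$ is at distance at least $4\varepsilon$ from the annulus and from the discs of earlier radii. Its distance from the other discs of the same radius is at least
$$\rho\big(1-\cos(2\pi/m)\big)\ge\frac s2\cdot\frac8{m^2}\ge4\varepsilon .$$
Each of these $\Omega(\varepsilon^{-1/2}\cdot\varepsilon^{-1/4})$ requests is therefore a miss.

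All requested FoVs lie in $B(0,R)$, and $|[B(0,R)]|\le5$ by (1). Hence $\mathrm{OPT}=1$, and Theorem 1 bounds the cost of Algorithm 1 by $O(\varepsilon^{-1/2})$. ∎
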